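# Minimizing AoI in Mobile Edge Computing with General Computing Times: Universality of the Two-Layer MDP and Hardness of the Nested Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** Index policies for minimizing the *Age-of-Information* (AoI) in *Mobile Edge Computing* (MEC) rest on a single-user, two-layer *Markov Decision Process* (MDP), in which older users choose faster servers. We ask whether this threshold structure makes the problem easy. We keep the linear age cost, allow arbitrary finitely supported computing times, let the number of servers grow, and exclude migration of partly processed tasks. In this setting the problem is universal: every finite discounted MDP is simulated exactly by one user choosing among free servers. With priced servers that are stochastically ordered, finding the optimal server remains P-hard, and the optimal server at one age can change exponentially often as one price rises. When tasks may be abandoned or replaced, and servers need not be ordered, deciding intra-indexability is strongly coNP-hard. In that case the nested index is also NP-hard to approximate within any polynomial factor. In contrast, Whittle indexability of finite unichain arms can be tested in polynomial time.

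**Index Terms:** mobile edge computing, age of information, nested index, indexability, computational complexity.

## I. Introduction

### A. Motivation

Real-time applications offload computation to edge servers, and the AoI measures how stale the returned results are. Scheduling many users on heterogeneous servers is a *Restless Multi-Arm Bandit* (RMAB) problem. Yang *et al.* [1], extending [2], [3], relax it by charging a price for each server. Each user then faces a two-layer MDP. For shifted geometric computing times, they argue that this MDP has a threshold solution, that it is *intra-indexable*, and that its *nested index* has a closed form.

Computing times need not be geometric, and age thresholds also appear for other distributions [4]–[6]. The age cost is linear, and a delivery erases the user's past. It is therefore natural to expect that the thresholds are what makes the problem tractable.

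**Question 1.** *With general computing times, is the single-user problem any easier than an arbitrary MDP?*

Even without a closed form, one could hope for a numerical procedure. For classical finite unichain arms, a polynomial-time algorithm tests indexability and computes the Whittle index [7].

**Question 2.** *Can intra-indexability be tested, and the nested index computed, in polynomial time?*

### B. Solution Approach

The computing time of one task is the age from which the next decision is made. We use this age as a memory, and tune the servers so that each competes at exactly one age. Our contributions are as follows.

- *Universality.* Any discounted MDP with $k$ state-action pairs is simulated exactly by $3k$ free servers. The simulation preserves optimal actions and optimal values (Theorem 1).
- *Ordered servers.* For priced, stochastically ordered servers, finding the optimal server is P-hard. With $O(k)$ servers, the optimal server at one age can change $2^k$ times as one price rises (Theorem 2).
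- *Intra-indexability.* If tasks can be abandoned or replaced, deciding intra-indexability is strongly coNP-hard, and approximating the nested index is NP-hard (Theorem 3).

These are worst-case results about exact optimality. They use a growing number of servers with nearly equal means and non-geometric computing times, and they do not cover migration. They neither use nor contradict the statements of [1] about shifted geometric servers.

## II. Related Work

### A. Age-of-Information

Sun *et al.* [4] solved the single-server problem with general delays. Atasayar *et al.* [5] obtained threshold policies for joint sampling and routing, and Akar *et al.* [6] analyzed age-dependent server selection. Li *et al.* [8] studied optimal preemption under general service times. Earlier hardness results, such as that of He *et al.* [9], come from conflicts among many sources. Ours concern one source, and we know of no earlier hardness result for this server-selection problem.

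### B. Restless Multi-Arm Bandit

Whittle [10] introduced indexability. Gast *et al.* [7] test it in subcubic time for discounted or unichain arms with two actions. Niño-Mora [11] gives sufficient conditions for multi-action arms with a single price. The partial index [3] and the nested index [1], [2] use one price per server. Their defining condition restricts only the server whose price moves, so the other decisions may change many times. The PSPACE-hardness of RMAB problems [12] concerns the coupled problem, whereas we study one relaxed arm.

### C. Complexity of Markov Decision Processes

Solving a discounted MDP is P-complete [13]. It is strongly polynomial for a fixed discount factor [14].

Several of our ingredients are known. Circuits were simulated by MDPs in [13], [15]. Exponentially long parametric paths go back to Murty [16], and Disser and Skutella [17] used long pivot paths to encode an NP-hard problem. The iterated tent map is used as in Telgarsky [18]. Writing a piecewise linear function as a difference of concave functions, and replacing discounting by a reset, are standard devices. Our contribution is their exact realization inside the AoI model, where neither the costs nor the transitions can be chosen state by state.

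## III. System Model

### A. System Overview

We consider the relaxed sub-problem of [1] for one user. Time is slotted. A task on server $m$ needs $S_m$ slots, independently of all other tasks. The law of $S_m$ has finite support and is given as a full table. We write

$$s_m=\mathbb E S_m,\qquad p_m(e)=\mathbb P(S_m=e+1\mid S_m>e).$$

Let $\tau^{\min}$ be the least possible computing time. As in the shifted geometric model, every server finishes at $\tau^{\min}$ with positive probability.

A slot costs the current age, plus $\nu_m\ge0$ if server $m$ is used. The states form two layers.

- **Layer 1.** The user is idle with age $a\ge\tau^{\min}$. It waits or starts a task.
- **Layer 2.** In state $(m,e,D)$, a task started at age $D\ge\tau^{\min}$ has spent $e\ge1$ slots on server $m$, where $\mathbb P(S_m>e)>0$. The age is $D+e$.

Completion leads to Layer 1 with age $S_m$. We treat three scheduling paradigms.

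- **Committed.** Every task runs to completion.
- **Abandonment** ($\iota=1$). The user may drop the task and idle for that slot. This is the non-preemptive structure of [1].
- **Replacement** ($\iota=0$). The user may drop the task and take any Layer-1 action in the same slot. This is preemption by a fresh task.

### B. Problem Formulation

The user minimizes the long-run average cost. The Bellman equations are

$$h(a)=\min\Big\{a-\gamma+h(a+1),\ \min_m C_m(0,a)\Big\},\tag{1}$$

$$C_m(e,D)=D+e+\nu_m-\gamma+p_m(e)h(e+1)+(1-p_m(e))W_m(e+1,D),\tag{2}$$

$$W_m(e,D)=\min\{C_m(e,D),\,Z(D+e)\}.\tag{3}$$

Here $Z(a)=\iota(a-\gamma)+h(a+\iota)$ is the value of dropping, and $Z=\infty$ for committed servers.

Following [1], the *differential cost-to-go* is the least expected sum of (slot cost minus optimal average cost) until a reference state is reached. We take Layer 1 with age $\tau^{\min}$ as the reference state, and minimize over policies that reach it at finite expected cost.

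**Lemma 1.** *Let $(\gamma,h,W)$ solve (1)–(3), with $|h|$ and $|W|$ bounded by a multiple of the age. Suppose some policy attaining the minima never waits and never drops a task that it has started. Then $\gamma$ is the optimal average cost, and $h,W$ are the differential cost-to-go up to a common constant.*

The proof is in Appendix A. An action is *optimal* if it attains the corresponding minimum. For committed servers, $C_m(0,a)$ is affine in $a$ with slope $s_m$. Older users therefore choose servers with smaller means, which is the threshold structure.

**Definition 1 (Passive Set and Intra-Indexability [1]).** Server $m$ is *passive* at a state if some optimal action there does not use $m$. The system is *intra-indexable* at $\boldsymbol\nu$ if the following holds for every $m$. With the other prices fixed, the passive set of $m$ increases under inclusion to the whole state space as $\nu_m$ goes from $0$ to $\infty$.

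**Definition 2 (Nested Index [1]).** With the other prices fixed, $I_m(s,\boldsymbol\nu)$ is the infimum of the prices $\nu_m\ge0$ at which no optimal action at $s$ uses $m$.

## IV. Analysis Framework

### A. Tuned Servers

Fix an integer $\tau\ge1000$ and a number $g_0\in[0,1/2]$. Put

$$\lambda=\tau^{-3},\qquad \gamma_0=\frac{3\tau-1}{2}+g_0,\qquad h_0(\tau+x)=\tau x-\frac{\lambda x^2}{2}.$$

Write $Y_m=S_m-\tau$, $\sigma_m=\mathbb EY_m$ and $q_m=\mathbb EY_m^2$.

**Definition 3 (Tuned System).** Let $\mathcal X$ be a set of integers in $[-\tau/100,\tau+1]$, called *homes*, and let $m\mapsto x_m$ map the servers onto $\mathcal X$. The system is *tuned* if $\tau^{\min}=\tau+\min\mathcal X$ and every server satisfies

$$Y_m\in\mathcal X,\qquad \nu_m\le1,\qquad \sigma_m=-\lambda x_m+\xi_m\ \text{ with }\ 0\le\xi_m\le\lambda/4.$$

A server is *short* if $Y_m\le\tau/100$ always. The *reduced cost* of server $m$ is

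$$c_m=(\nu_m-g_0)s_m+\frac{1-\lambda}{2}q_m+\Big(\frac{3\tau}{2}+x_m\Big)\sigma_m+\frac{\lambda x_m^2}{2}.\tag{4}$$

Since $|\sigma_m|\le\lambda(\tau+2)$, the last two terms of (4) total at most $4/\tau$ in absolute value. A reduced cost can be prescribed through the price. It can also be prescribed at price zero, through the second moment. If $\nu_m=0$, $g_0=q_0/(2\tau)$ with $0\le q_0\le\tau$, and $|c_m|\le\lambda$, then solving (4) for $q_m$ gives

$$|q_m-q_0|\le 1/10.\tag{5}$$

**Lemma 2 (Embedding).** *Consider a tuned system with $|c_m|\le\lambda$ for all $m$. Suppose $|g|\le\lambda$ and $u:\mathcal X\to[-\lambda/10,\lambda/10]$ satisfy*

$$u(x)=\min_{m:\,x_m=x}R_m,\qquad R_m:=c_m-gs_m+\mathbb E\,u(Y_m).\tag{6}$$

*Put $\gamma=\gamma_0+g$ and*

$$\bar C_m(e,D)=\mathbb E\Big[\sum_{j=e}^{S_m-1}(D+j+\nu_m-\gamma)+h_0(S_m)+u(Y_m)\ \Big|\ S_m>e\Big],$$

*and let $h(a)=\min_m\bar C_m(0,a)$. Then:*

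*(a) For $x\in\mathcal X$, $h(\tau+x)=h_0(\tau+x)+u(x)$. The excess $\bar C_m(0,\tau+x)-h(\tau+x)$ equals $R_m-u(x)$ if $x_m=x$, and is at least $\lambda/20$ otherwise.*

*(b) The increments of $h$ lie in $[\tau-1,\tau+1]$, and $a-\gamma+h(a+1)>h(a)$ for all $a\ge\tau^{\min}$.*

*(c) $\bar C_m(e,D)<h(D+e)$ at every Layer-2 state at which $m$ is short or $e<\tau^{\min}$.*

*If all servers are short, then under each paradigm $\gamma$ is the optimal average cost. The optimal actions at age $\tau+x$ are then exactly the minimizers in (6).*

The proof is in Appendix B. The functions $\bar C_m(0,\cdot)$ are nearly tangent to the parabola $h_0$, each at its own home. Thus every age acquires a private set of actions.

### B. Circuits of Servers

A *circuit* has wires on levels $0,\dots,d$. Level $0$ holds the constant $1$ and an input $t\in[0,1]$. Every later wire equals $\sum_k w_kz_k$ or $\min(0,\sum_k w_kz_k)$. Here the $z_k$ lie on the preceding level, and the $w_k$ are integers with $\sum_k|w_k|\le4$. The output $\Phi(t)$ is a wire on level $d$. Copies, minima, maxima and absolute values each take a constant number of wires.

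To realize a circuit, put $\varepsilon=\lambda/40$ and $\theta=\tau^{-4}$, and designate a few homes as *anchors*. We specify a server by its home, its reduced cost $c$, and the part $\mu$ of the law of $Y_m$ that lies off the anchors. The remaining probability is placed on the anchors later.

A home is *null* if its servers have $c=0$ and $\mu=0$. Anchors and all unmentioned homes are null. Taking $g=0$ and $u=0$ on null homes, equation (6) becomes

$$u(x)=\min_{m:\,x_m=x}\Big\{c_m+\sum_y\mu_m(y)u(y)\Big\}.$$

Give each wire $z$ two homes $z^+$ and $z^-$. The home $1^+$ has one server, with $c=\varepsilon$ and $\mu=0$. The homes $1^-$ and $t^-$ are null. For a later wire, let $\delta_x$ denote a unit mass at $x$ and define

$$\mu^{\pm}=\theta\sum_k|w_k|\,\delta_{z_k^{\pm\operatorname{sgn}w_k}}.$$

The home $z^-$ has one server with measure $\mu^-$, and $z^+$ has one with $\mu^+$. If the wire takes a minimum with $0$, then $z^+$ has a second server with $\mu^-$. All these servers have $c=0$.

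**Lemma 3.** *If $u(t^+)=\varepsilon t$, then every wire $z$ on level $i$ satisfies*

$$u(z^+)-u(z^-)=\varepsilon\theta^i z(t).$$

*Moreover, $u(z^\pm)$ lies in $[0,\varepsilon(4\theta)^i]$ and is $\varepsilon$-Lipschitz in $t$.*

*Proof.* We use induction on $i$. Integrating $u$ against $\mu^+-\mu^-$ gives $\varepsilon\theta^i\sum_kw_kz_k(t)$. A second server at $z^+$ replaces this difference by its minimum with $0$. Both measures have mass at most $4\theta$, which gives the remaining claims. ∎

## V. Complexity of Index-Based Policies

### A. Universality

**Theorem 1.** *Consider an MDP with states $1,\dots,n$, $k$ state-action pairs, costs in $[0,1]$, discount factor $\beta\in(0,1)$ and optimal value function $v$. Let $\tau=2000n^2$. There is a system of $3k$ servers, with zero prices and computing times at most $1.01\tau$, such that under each paradigm:*

1. *Each state $j$ is assigned three ages. At each of them, the optimal servers correspond one-to-one to the optimal actions at $j$.*
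2. *The minimum average AoI is*
$$\frac{3\tau-1}{2}+\frac1{80}+\frac{(1-\beta)^2}{20\,\tau^4}\,v(1).$$

*Each probability of the system is computed from the MDP with $O(1)$ arithmetic operations.*

The proof is in Appendix C. The reduction runs in logarithmic space, so by [13] comparing the minimum AoI with a given number is P-hard. A strongly polynomial algorithm for the minimum AoI would also give one for discounted MDPs with an arbitrary discount factor: each state can play the role of state $1$ in turn. This answers Question 1 in the negative.

### B. Stochastically Ordered Servers

The servers of [1] are ordered by their completion probabilities. The next theorem shows that a stochastic ordering alone does not remove the difficulty.

**Theorem 2.** *Under each paradigm, the following hold for priced servers whose computing times are totally ordered in the usual stochastic order.*

1. *Deciding whether a given server is optimal at a given age is P-hard.*
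2. *For every $k$ there is a system with $O(k)$ servers and computing times $O(k)$ in which the unique optimal server at one age changes at least $2^k$ times as the price of another server rises. The optimal average cost stays constant along this path.*

The proof is in Appendix D. Suppose an index tells whether a server is optimal by comparison with that server's own price. By part 2, if the index is piecewise affine along this path, it needs at least $2^{k-1}$ pieces. An affine expression in the prices, the age and $\gamma$, which is the form in [1, Proposition 2], therefore cannot extend to this class.

### C. Intra-Indexability and the Nested Index

**Theorem 3.** *Fix the abandonment or the replacement paradigm. Given a CNF formula $F$ and an integer $b\ge1$ in unary, one can construct in polynomial time a system, a server $\star$, a Layer-2 state $s^\star$ and a number $\nu^\circ>0$ such that:*

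1. *If $F$ is unsatisfiable, the system is intra-indexable at $\boldsymbol\nu=\mathbf 0$, and $I_\star(s^\star,\mathbf 0)\ge\nu^\circ$.*
2. *If $F$ is satisfiable, the system is not intra-indexable at $\boldsymbol\nu=\mathbf 0$, and $I_\star(s^\star,\mathbf 0)\le2^{1-b}\nu^\circ$.*

*All probabilities have polynomially bounded numerators and denominators. Hence deciding intra-indexability is strongly coNP-hard, and approximating the nested index within any factor polynomial in the input size is NP-hard.*

The proof is in Appendix E. The last claim follows by taking $b$ to be the length of $F$. Unless P = NP, this answers Question 2 in the negative.

In the construction, the price of server $\star$ is the input of a circuit that scans all truth assignments. At $s^\star$, the user compares finishing an overdue task with dropping it. The direct effects of the price on these two options cancel exactly, so the circuit output decides. The state $s^\star$ is reachable, although the optimal single-user policy does not enter it.

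## VI. Conclusion

With general computing times and many servers, the two-layer AoI problem contains every discounted MDP, despite its linear cost and its thresholds. Once tasks can be dropped, intra-indexability is coNP-hard to decide. Efficient general tests therefore need further assumptions on the computing times or on the number of servers.

We have not settled whether Theorem 3 holds for a bounded number of servers, for stochastically ordered servers, or when tasks can migrate with their progress.

## Appendix A: Proof of Lemma 1

Let $V$ denote $h$ on Layer 1 and $W$ on Layer 2. Let $V_T$ and $a_T$ be its value and the age at time $T$. For any policy and any bounded stopping time $T$, iterating (1)–(3) gives

$$V_0\le\mathbb E\sum_{j<T}(\text{cost}_j-\gamma)+\mathbb E V_T.$$

Equality holds for the policy in the hypothesis.

A policy with finite average cost has $\liminf_T\mathbb Ea_T/T=0$ over deterministic $T$. Its upper average cost is therefore at least $\gamma$.

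If a policy reaches the reference state at time $H$ with finite expected cost, then $\mathbb E[a_T;H>T]\to0$. The inequality thus passes from $\min(T,H)$ to $H$.

Under the policy in the hypothesis the age is bounded, and each new task ends in the reference state with probability bounded away from zero. Both bounds are therefore attained. ∎

## Appendix B: Proof of Lemma 2

**(a)** We have

$$\bar C_m(0,a)=(a+\nu_m-\gamma)s_m+\tfrac12\mathbb E[S_m(S_m-1)]+\mathbb Eh_0(S_m)+\mathbb Eu(Y_m).$$

Substitute

$$\mathbb E[S_m(S_m-1)]=\tau^2+2\tau\sigma_m+q_m-s_m,\qquad \mathbb Eh_0(S_m)=\tau\sigma_m-\lambda q_m/2.$$

Using (4), we obtain for every integer $y$

$$\bar C_m(0,\tau+y)=h_0(\tau+y)+\frac\lambda2(y-x_m)^2+\xi_m(y-x_m)+R_m.\tag{7}$$

If $y\in\mathcal X$ and $y\ne x_m$, the two middle terms total at least $\lambda/4$. Also $R_m\ge u(x_m)\ge u(y)-\lambda/5$. Together with (6), this proves (a).

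**(b)** The function $h$ is a minimum of affine functions with slopes $s_m\in[\tau-1,\tau+1]$. Moreover $a\ge0.99\tau$ and $|\gamma-1.5\tau|\le1$. Hence

$$a-\gamma+h(a+1)-h(a)\ge a-\tau/2-2\ge a/3.\tag{8}$$

**(c)** At its home age $\tau+x_m$, the function $\bar C_m(0,\cdot)$ exceeds $h$ by at most $1$. Any two slopes differ by at most $2\lambda(\tau+2)$, and $|D-\tau-x_m|\le4D$. Therefore $\bar C_m(0,D)-h(D)\le D/100$.

If $1\le e<\tau^{\min}$, the task cannot have finished yet, so $\bar C_m(e,D)\le\bar C_m(0,D)-e(D-\gamma)$. As in (8),

$$\bar C_m(e,D)-h(D+e)\le D/100-eD/3<0.$$

If $e\ge\tau^{\min}$, then (a) shows that $\bar C_m(e,D)-h(D+e)$ is the conditional mean of $G(S_m)$, where

$$G(S)=\sum_{j=e}^{S-1}(D+j+\nu_m-\gamma)+h(S)-h(D+e).$$

For $S\le1.01\tau$, the sum has at most $\tau/50$ terms, each at most $D$. Thus

$$G(S)\le\frac{\tau D}{50}-(\tau-1)\Big(D-\frac{\tau}{50}\Big)\le-0.9\,\tau D.\tag{9}$$

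This proves (c).

We record one more bound for Appendix E. For $S\le1.6\tau$, the sum has at most $0.61\tau$ terms, each at most $1.2D$, and $h(S)\le h(D+e)$. Hence

$$G(S)\le\tau D.\tag{10}$$

Finally, (b) gives $Z\ge h$. If all servers are short, then $C_m=W_m=\bar C_m$ solves (1)–(3), and waiting and dropping are strictly suboptimal. Lemma 1 applies. ∎

## Appendix C: Proof of Theorem 1

Let $J=10n$ and $q_0=J^2/2$, so that $g_0=q_0/(2\tau)=1/80$. Let $\eta=\lambda(1-\beta)/20$. State $j$ receives the three homes $j-J$, $j$ and $j+J$.

Consider an action $\alpha$ at $j$, with cost $r_\alpha$ and transition law $P_\alpha$. At each home $x$ of $j$, create a server $m$ with

$$\nu_m=0,\qquad \sigma_m=-\lambda x,\qquad c_m=\eta r_\alpha.$$

Equation (4) determines $q_m$, and (5) applies.

To generate $Y_m$, first draw a state $i$ from $\beta P_\alpha+(1-\beta)\delta_1$. Put $Q=q_m-2i\sigma_m+i^2$, and then let

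$$\mathbb P(Y_m=i\pm J\mid i)=\frac{Q}{2J^2}\pm\frac{\sigma_m-i}{2J},\qquad \mathbb P(Y_m=i\mid i)=1-\frac{Q}{J^2}.$$

These numbers are positive, because $0.49\le Q/J^2\le0.52$ and $|\sigma_m-i|\le0.11J$. For every $i$, the conditional mean is $\sigma_m$ and the conditional second moment is $q_m$. The least home $1-J$ has positive probability. The system is therefore tuned, and all servers are short.

Define

$$g=\frac{\eta(1-\beta)v(1)}{\tau},\qquad \kappa=\frac{g\lambda}{1+\lambda},$$

and put $u(x)=\eta v(j)+\kappa x$ at each home $x$ of $j$. Since $0\le v\le1/(1-\beta)$, we have $|g|\le\lambda$ and $|u|\le\lambda/10$. For the server above,

$$\begin{aligned}R_m&=\eta r_\alpha-g(\tau-\lambda x)+\eta\beta P_\alpha v+\eta(1-\beta)v(1)-\kappa\lambda x\\&=\eta(r_\alpha+\beta P_\alpha v)+\kappa x.\end{aligned}$$

So (6) is exactly the Bellman equation of the given MDP. Lemma 2 gives both claims, with minimum AoI $\gamma_0+g$. ∎

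## Appendix D: Proof of Theorem 2

**The system.** Given a circuit, let $\mathcal X=\{-1,0,\dots,B\}$ with anchors $-1$ and $B$. Choose $B\ge3$, linear in the circuit size, so that the homes of all wires and one further home $o$ fit between the anchors. Take $\tau=\max\{1000,100(B+1)\}$ and $g_0=1/2$.

Add three servers to those of Section IV-B.

- Server 1 has home $t^+$, with $c=\varepsilon t$ and $\mu=0$.
- Server 2 has home $o$, with $c=0$ and $\mu=\theta\delta_{\Phi^+}$.
- Server 3 has home $o$, with $c=0$ and $\mu=\theta\delta_{\Phi^-}$.

Each home has at most two servers. Give the first $\xi_m=0$ and the second $\xi_m=\lambda/4$. Place mass $\pi_m$ at $B$ and the remaining mass at $-1$, where

$$(B+1)\pi_m=1+\sigma_m-\sum_x\mu_m(x)(x+1).$$

This gives the required mean, with $0<\pi_m<2/(B+1)$ and $q_m\le2B+2$. Define the prices by (4). They lie within $0.02$ of $1/2$. Only the price of server 1 depends on $t$, and it increases with $t$. The system is tuned, and all servers are short.

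**The ordering.** Distinct servers have means at least $\lambda/4$ apart. If $\sigma_m>\sigma_{m'}$ and $-1\le y<B$, then

$$\mathbb P(Y_m>y)-\mathbb P(Y_{m'}>y)\ge\pi_m-\pi_{m'}-4\theta\ge\frac{\lambda}{4(B+1)}-8\theta>0.$$

The servers are therefore totally ordered.

**The two claims.** By Lemmas 2 and 3, the optimal average cost is $\gamma_0$ for every $t\in[0,1]$. The unique optimal action at age $\tau+o$ is server 2 if $\Phi(t)<0$, and server 3 if $\Phi(t)>0$.

For part 1, take a Boolean circuit with fixed inputs. Represent AND by $\min$ and NOT by $1-z$, and let $\Phi=1-2(\text{output})$. This is a logarithmic-space reduction from the circuit value problem, which is P-complete [19].

For part 2, let $T(z)=2z+2\min(0,1-2z)$ be the tent map, and let $\Phi=2T^{k}-1$, where $T^k$ is the $k$-fold iterate. This circuit has $O(k)$ wires, and $\Phi(i/2^k)=(-1)^{i+1}$ for $i=0,\dots,2^k$. ∎

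## Appendix E: Proof of Theorem 3

### A. The Circuit

Let $F$ have $n$ variables. Define

$$z_0=\min(1,2^bt),\qquad y_i=2z_{i-1}-1,\qquad z_i=1-|y_i|\qquad(1\le i\le n).$$

Give variable $i$ the value $y_i$ and its negation the value $-y_i$. Let $\Psi$ be the minimum, over the clauses, of the largest value of a literal in the clause. Put

$$\Phi=2^{n+2}\min(\Psi,\,1-z_0)-1.$$

Repeated doubling gives a circuit of polynomial size for $\Phi$. Pad it to depth $d\ge b+n+1$.

We always have $\Phi(1)\le-1$. If $\Psi>0$, the signs of the $y_i$ give a satisfying assignment. So $\Phi\le-1$ on $[0,1]$ when $F$ is unsatisfiable.

Now suppose an assignment satisfies $F$. Start from $z_n=1/2$. Set $z_{i-1}=1-z_i/2$ if variable $i$ is true, and $z_{i-1}=z_i/2$ otherwise. Each $z_i$ is at distance at least $2^{i-n-1}$ from $\{0,1\}$. So $y_i$ has the desired sign and $|y_i|\ge2^{-n}$. For $t^\star=2^{-b}z_0$ we obtain

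$$\Phi(t^\star)\ge1,\qquad 2^{-d}\le t^\star<2^{-b}.\tag{11}$$

### B. The System

Let $\tau$ be a sufficiently large multiple of $1000$, linear in the circuit size. Take $q_0=20$ and $g_0=10/\tau$. Let $\mathcal X=\{-10,\dots,\tau+1\}$, with anchors $-10$, $0$ and $10$. Put $t^+=1$, and place the other homes of wires at non-anchor points of $[2,\tau/100]$. All servers have price $0$ and $\xi_m=0$.

Set

$$D^\star=\tau-10=\tau^{\min},\qquad e^\star=\tau+10,\qquad x^\star=\tau+\iota,\qquad s^\star=(\star,e^\star,D^\star),$$

and define

$$\varphi(L)=\sum_{j=e^\star+\iota}^{L-1}(D^\star+j-\gamma_0)+h_0(L)-h_0(\tau+x^\star).$$

For $\zeta\in[0.5,0.6]$,

$$\varphi(\tau+\zeta\tau)=\big(\zeta^2/2+3\zeta/2-1\big)\tau^2+O(\tau),$$

with an absolute implied constant. The bracket equals $-0.125$ at $\zeta=0.5$ and $0.08$ at $\zeta=0.6$. Hence there are an integer $L\in[1.5\tau,1.6\tau)$ and a number $\omega\in[0,1)$ with

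$$(1-\omega)\varphi(L)+\omega\varphi(L+1)=0.\tag{12}$$

Put $\ell=L-\tau$, $s_\star=\tau-\lambda$, and $\rho=(L+\omega-e^\star)/s_\star\le0.61$. Add the following servers to those of Section IV-B.

| Server | Home | $c$ at price $0$ | $\mu$ |
|---|---|---|---|
| $\star$ | $1$ | $0$ | $\theta[(1-\omega)\delta_\ell+\omega\delta_{\ell+1}]$ |
| backup | $1$ | $\varepsilon$ | $0$ |
| two tail servers | $\ell$ and $\ell+1$ | $0$ | $\theta\delta_{\Phi^+}$ |
| test server | $x^\star$ | $0$ | $\rho\delta_1+\theta(1-\rho\theta)\delta_{\Phi^-}$ |

For each server let $\mu^{(i)}=\sum_x\mu(x)x^i$. Then $|\mu^{(i)}|\le0.62$ for $i=0,1,2$. Obtain $q_m$ from (4), set

$$\mathbb P(Y_m=\pm10)=\frac{q_m-\mu^{(2)}}{200}\pm\frac{\sigma_m-\mu^{(1)}}{20},$$

and put the remaining mass at $0$. By (5), the two displayed probabilities exceed $1/20$, and the mass at $0$ is positive. The first two moments are as required.

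Finally, give every server except $\star$ an identical twin. The system is tuned, and every server except $\star$ is short.

Each probability is one of finitely many rational expressions in integers of size $O(\tau)$. Its numerator and denominator are therefore polynomially bounded.

### C. Small Prices of Server $\star$

Let $f(t)=\theta u(\Phi^+)$, evaluated with $u(1)=\varepsilon t$, and define

$$\nu(t)=\frac{\varepsilon t-\theta f(t)}{s_\star}.$$

By Lemma 3, $\nu(t)$ is continuous and strictly increasing. It satisfies $\nu(0)\le0$ and

$$\bar\nu:=\nu(1)\ge\nu^\circ:=\frac{\varepsilon}{2s_\star}.$$

Fix a price $\nu\in[0,\bar\nu]$ for server $\star$, and let $t$ satisfy $\nu(t)=\nu$. Then $c_\star=\nu s_\star$. Put

$$u(1)=\varepsilon t,\qquad u(\ell)=u(\ell+1)=f(t),\qquad u(x^\star)=\rho\varepsilon t+\theta(1-\rho\theta)u(\Phi^-).$$

We have $R_\star=\nu s_\star+\theta f(t)=\varepsilon t$, while the backup has value $\varepsilon$. So $u$ solves (6) with $g=0$, and $0\le u\le\varepsilon$. Take $h$ and $\bar C$ from Lemma 2.

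It remains to examine the dropping decisions on server $\star$. Let

$$\Gamma(e,D)=\bar C_\star(e,D)-Z(D+e).$$

At $s^\star$, the expected remaining computing time is $\rho s_\star$. By (12), the terms involving $h_0$ and the age cancel. Therefore

$$\begin{aligned}\Gamma(e^\star,D^\star)&=\rho s_\star\nu+f(t)-u(x^\star)\\&=(1-\rho\theta)\,\theta\,[u(\Phi^+)-u(\Phi^-)]\\&=(1-\rho\theta)\,\varepsilon\theta^{d+1}\,\Phi(t).\end{aligned}\tag{13}$$

In particular, $|\Gamma(e^\star,D^\star)|\le\varepsilon$. We claim that $\Gamma<0$ at every other Layer-2 state of $\star$.

- **Case $e<\tau^{\min}$.** This follows from Lemma 2(c) and $Z\ge h$.
- **Case $\tau^{\min}\le e<e^\star$.** The conditional probability that $S_\star\ge L$ is at most $20\theta$. Combine (9) and (10).
- **Case $e^\star\le e\le L-1$.** Raising $D$ by one adds at most $0.6\tau$ to $\bar C_\star$ and at least $\tau-1$ to $Z$. Raising $e$ by one within this range lowers $\bar C_\star$ and adds at least $\tau-1$ to $Z$. Each step lowers $\Gamma$ by at least $\tau/3$, and every such state is reached from $s^\star$ by these steps.
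- **Case $e=L$.** Here $\Gamma\le1.2D-(\tau-1)(D-1)<0$.

Backward induction in (2)–(3) now gives $C_\star=\bar C_\star$, except when $D=D^\star$ and $e<e^\star$. In those cases $C_\star$ lies in $[\bar C_\star-\varepsilon,\bar C_\star]$, so continuing remains strictly optimal in Layer 2. Starting on $\star$ at age $D^\star$ remains strictly suboptimal by Lemma 2(a), because $\varepsilon<\lambda/20$.

Thus (1)–(3) hold, and Lemma 1 applies. For $0\le\nu\le\bar\nu$ we have shown the following.

- In Layer 1, server $\star$ is optimal only at age $\tau+1$, and it is uniquely optimal there exactly when $\nu<\bar\nu$. Ages beyond $\mathcal X$ are covered by (7).
- In Layer 2, continuing is uniquely optimal at every state other than $s^\star$.
- At $s^\star$, continuing is uniquely optimal if $\Phi(t)<0$, and strictly suboptimal if $\Phi(t)>0$.

### D. The Remaining Prices

At $\nu=\bar\nu$, every Layer-1 minimum is attained without $\star$. Raising the price further therefore leaves $\gamma$, $h$ and $Z$ unchanged, and Lemma 1 still applies. Server $\star$ stays passive in Layer 1 and at the Layer-2 states of other servers.

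At its own Layer-2 states, $\star$ is passive exactly when $C_\star\ge Z$. By backward induction in (2)–(3), $C_\star$ increases to infinity with the price. So the passive set of $\star$ increases to the whole state space on $[\bar\nu,\infty)$.

The same argument applies to each server $m\ne\star$ on $[0,\infty)$, with all other prices zero. Its twin attains every Layer-1 minimum that $m$ attains.

### E. Completion of the Proof

Suppose $F$ is unsatisfiable. Then $\Phi<0$ throughout. The passive set of $\star$ is constant on $[0,\bar\nu)$, gains the age $\tau+1$ at $\bar\nu$, and increases afterwards. The system is intra-indexable, and $I_\star(s^\star,\mathbf 0)\ge\bar\nu\ge\nu^\circ$.

Suppose $F$ is satisfiable. Lemma 3 and (11) give $\theta f(t^\star)<\varepsilon2^{-d}\le\varepsilon t^\star$. Hence

$$0<\nu(t^\star)\le2^{1-b}\nu^\circ,\qquad \nu(t^\star)<\bar\nu.$$

By (13), server $\star$ is strictly suboptimal at $s^\star$ at price $\nu(t^\star)$. It is uniquely optimal there at the higher price $\bar\nu$, because $\Phi(1)<0$. The system is therefore not intra-indexable, and $I_\star(s^\star,\mathbf 0)\le2^{1-b}\nu^\circ$. ∎
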